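# Stable Disagreement on the Stiefel Manifold over Directed Expanders: A Threshold of Order 1/log n

Claude

*Autonomous unpublished manuscript*

## Abstract

Decentralized algorithms on the Stiefel manifold $St(d,r)$ rely on a projected averaging step. Their analyses usually measure a network of $n$ nodes by $\lambda=\|W-J\|_2$, where $W$ is a nonnegative doubly stochastic matrix and $J$ is uniform averaging. We ask how small $\lambda$ must be, when $W$ need not be symmetric, to exclude stable equilibria at which the nodes disagree. For fixed $d>r\ge1$, the answer is of order $1/\log n$. Below a constant multiple of $1/\log n$, every non-consensus equilibrium is linearly unstable. Conversely, for every $\lambda_0\in(0,1)$ there is a network with $\lambda\le\lambda_0$ and at most $\exp(O(1/\lambda_0))$ nodes that has a stable equilibrium with the largest possible consensus error, for all consensus stepsizes in $(0,1]$. For symmetric weights, in contrast, a bound on $\lambda$ independent of $n$ suffices. Our positive result concerns equilibria and does not exclude other attractors.

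## 1 Introduction

Principal component analysis and related learning problems optimize over matrices with orthonormal columns. In their decentralized versions, each worker keeps its own matrix and combines gradient steps with a consensus step that pulls it toward its neighbors [Chen *et al.*, 2021]. The constraint makes this step nonlinear, so it can have stable equilibria other than consensus.

[Xian and Huang] combine this scheme with random shuffling. They explicitly allow directed networks, assuming only that $W$ is doubly stochastic with $\lambda<1$, and they start all workers at the same point. For symmetric $W$, the consensus step is a gradient step on a disagreement function, and much is known about other starting points. Without symmetry that function no longer governs the dynamics. This raises a question about their spectral assumption:

*On a directed network, how small must $\lambda$ be to rule out stable disagreement?*

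One might expect a small constant to suffice, since $W$ is then close in norm to the complete graph. We show that no constant suffices, and we find the correct order for every fixed $d>r\ge1$. Our contributions are as follows.

- We prove that all non-consensus equilibria are linearly unstable when $\lambda<(1-r/d)/(5+2\lceil\log_2(ndr)\rceil)$.
- We construct networks with $\lambda\le\lambda_0$ and at most $\exp(O(1/\lambda_0))$ nodes that have a stable equilibrium with Euclidean mean zero, for all consensus stepsizes in $(0,1]$. The smallest network with $\lambda\le\lambda_0$ and a stable non-consensus equilibrium therefore has $\exp(\Theta(1/\lambda_0))$ nodes as $\lambda_0\to0$.
- On these networks, decentralized Riemannian SGD with shuffling never approaches consensus from an open set of initial configurations, provided the gradients are bounded and the learning rate is small.

## 2 Preliminary

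### 2.1 The Stiefel Manifold

Fix $d>r\ge1$. Let $\mathbb E=\mathbb R^{d\times r}$ with the Frobenius inner product, $D=dr$, and $\mathcal M=\{x\in\mathbb E:x^Tx=I_r\}$. The normal space at $x$ is $\{xS:S=S^T\}$, and the tangent projection is
$$P_xY=Y-\tfrac12x(x^TY+Y^Tx).$$
We fix a smooth retraction $R$. For a configuration $\mathbf x\in\mathcal M^n$, write $P_i=P_{x_i}$ and $\hat x=\frac1n\sum_ix_i$. The consensus error is
$$\min_{y\in\mathcal M}\frac1n\sum_i\|x_i-y\|^2=2r-2\max_{y\in\mathcal M}\langle\hat x,y\rangle .$$
Its largest possible value, $2r$, is attained when $\hat x=0$. Unless stated otherwise, $C$ and the constants in $O(\cdot)$ depend only on $d$ and $r$.

### 2.2 Consensus on Manifolds

On connected undirected graphs, the continuous-time consensus flow synchronizes from almost every initial point on spheres of dimension at least two [Markdahl *et al.*, 2018]. The same holds on $St(d,r)$ for $d\ge r+2$ [McRae and Boumal, 2024]. On the circle, the flow is the homogeneous Kuramoto model and connectivity is insufficient. However, regular undirected graphs with $\lambda\le0.0816$ synchronize [Abdalla *et al.*, 2022], and [McRae, 2025] improves the constant.

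The closest work on directed networks is [Sidorenko and Thunberg, 2026], which studies a related projected iteration on spheres. It constructs non-consensus fixed points that are not linearly unstable, as well as attracting rotating motions on the two-sphere. It also asks which conditions on directed weights ensure almost-global consensus. We know of no earlier result that determines how small $\lambda$ must be in the directed case.

### 2.3 Nearly Hermitian Matrices

[Kahan, 1975] showed that a non-Hermitian perturbation of norm $\lambda$ moves the ordered eigenvalues of an $n\times n$ Hermitian matrix by $O(\lambda\log n)$, and that the logarithm is needed. This is the source of our threshold. The difficulty is to produce the effect with nonnegative doubly stochastic weights, at an exact equilibrium, and in all tangent directions at once. For this we also use the decomposition of linear systems of [Kalman, 1963].

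## 3 Algorithm

We consider DRSGD-R of [Xian and Huang] with arbitrary initial points. In every epoch, node $i$ shuffles its data into $K$ batches. For each batch it computes a Riemannian gradient $g_i$ and updates
$$x_i\leftarrow R_{x_i}\Big(\alpha P_i\sum_jW_{ij}x_j-\frac\eta Kg_i\Big).\tag{1}$$
Let $\Psi_\alpha:\mathcal M^n\to\mathcal M^n$ be this update with all $g_i=0$.

A configuration is an *equilibrium* if $\sum_jW_{ij}x_j=x_iS_i$ for symmetric matrices $S_i$. Differentiating the identity $P_x(xS)=0$ shows that the derivative of $\Psi_\alpha$ at an equilibrium is $I+\alpha L$, where
$$(L\delta)_i=P_i\Big(\sum_jW_{ij}\delta_j-\delta_iS_i\Big),\qquad\delta_i\in T_{x_i}\mathcal M.\tag{2}$$
A *trap* is an equilibrium that is Lyapunov stable for $\Psi_\alpha$ and whose points $x_i$ are not all equal.

## 4 Convergence Analysis

**Assumption 1.** *$W$ is nonnegative and doubly stochastic, and $\lambda=\|W-J\|_2<1$, where $J=\mathbf 1\mathbf 1^T/n$.*

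### 4.1 Below the Threshold

**Theorem 1.** *Let Assumption 1 hold and put $\kappa=1-r/d$. If*
$$\lambda<\frac{\kappa}{5+2\lceil\log_2(ndr)\rceil},$$
*then at every non-consensus equilibrium $L$ has an eigenvalue with positive real part. In particular, there is no trap for any $\alpha>0$.*

**Remark 1.** For symmetric $W$, the same proof needs only $\lambda<\kappa/5$.

### 4.2 Above the Threshold

**Theorem 2.** *For every $\lambda_0\in(0,1)$ there are $n\le\exp(C/\lambda_0)$, a matrix $W$ satisfying Assumption 1 with $\lambda\le\lambda_0$, and a configuration $\mathbf x^*$ with mean zero that is a trap for every $\alpha\in(0,1]$. Every trajectory of $\Psi_\alpha$ that starts sufficiently near $\mathbf x^*$ converges to an equilibrium with mean zero.*

The two theorems give the following.

**Corollary 1.** *Fix $\alpha\in(0,1]$. The least $n$ for which some $W$ satisfying Assumption 1 with $\lambda\le\lambda_0$ has a trap is $\exp(\Theta(1/\lambda_0))$ as $\lambda_0\to0$.*

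**Corollary 2.** *Take $W$ from Theorem 2 and $\alpha\in(0,1]$. There are a nonempty open set of initial configurations and a number $c>0$, depending on $W,\alpha,R$, with the following property. If all gradients have norm at most $G$ and $\eta G/K\le c$, then the consensus error of (1) is at least $r$ at every iteration, for all data and all permutations.*

**Remark 2.** Corollary 2 does not contradict the analysis of [Xian and Huang], which uses a common initial point. It shows that no $n$-independent bound on $\lambda$ can replace that requirement. Our weights are finely tuned, and we give no lower bound on the size of the basin.

### 4.3 Comparisons with Related Works

| Weights | Manifold | Condition excluding stable disagreement | Source |
|---|---|---|---|
| undirected | $d\ge r+2$ | connectivity | [McRae and Boumal, 2024] |
| undirected, regular | circle | $\lambda$ below a constant | [Abdalla *et al.*, 2022; McRae, 2025] |
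| directed, doubly stochastic | all $d>r$ | $\lambda\le c_{d,r}/\log n$, optimal in order | this paper |

The first two rows concern the continuous-time flow and also give almost-global convergence, which Theorem 1 does not. Theorem 2 shows that neither row extends to directed networks.

## 5 Conclusion

For fixed $d>r$, the threshold on $\lambda$ that excludes stable disagreement on directed networks is of order $1/\log n$. The corresponding threshold for periodic or other non-stationary attractors remains open.

## Appendix A: Proof of Theorem 1

Consider a non-consensus equilibrium, and use the inner product $\frac1n\sum_i\langle\delta_i,\delta_i'\rangle$. Let $(H\delta)_i=P_i(\hat\delta-\delta_iS_i)$. Then $H$ is self-adjoint, $\|L-H\|\le\lambda$, and
$$\langle\delta,H\delta\rangle=\|\hat\delta\|^2-\frac1n\sum_i\operatorname{tr}(\delta_iS_i\delta_i^T).$$
Let $\theta$ be the largest eigenvalue of $H$. Testing with a vector supported at node $i$ and equal to $u\omega^T$ there, where $x_i^Tu=0$, gives $S_i\succeq-\theta I$.

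Write $\hat x=Y\Sigma$ with $Y\in\mathcal M$ and $\Sigma\succeq0$. Let $\sigma$ be the smallest eigenvalue of $\Sigma$, with unit eigenvector $\omega$. Put
$$e_i=x_iS_i-\hat x=\sum_j(W-J)_{ij}x_j .$$
Since $\frac1n\sum_i\|e_i\omega\|^2\le\lambda^2$, we have $\frac1n\sum_i\omega^TS_i\omega\le\sigma+\lambda$.

Now test with $\delta_i=(I-x_ix_i^T)u\omega^T$ and sum over an orthonormal basis of vectors $u\in\mathbb R^d$. The squared norms sum to $d-r$. The terms $\|\hat\delta\|^2$ sum to $\|I-\frac1n\sum_ix_ix_i^T\|^2\ge(d-r)^2/d$. Hence
$$\theta\ge\kappa-\sigma-\lambda.\tag{3}$$

Next, because $x_i$ and $Y$ lie in $\mathcal M$,
$$\langle x_i-Y,e_i\rangle=\tfrac12\operatorname{tr}\big((x_i-Y)(S_i+\Sigma)(x_i-Y)^T\big)\ge\tfrac12(\sigma-\theta)\|x_i-Y\|^2 .$$
Since $(W-J)\mathbf 1=0$, the left side sums to at most $\lambda\sum_i\|x_i-Y\|^2$. As $\sum_i\|x_i-Y\|^2>0$, we obtain $\theta\ge\sigma-2\lambda$. Adding (3) gives $\theta\ge(\kappa-3\lambda)/2$. The largest eigenvalue of $(L+L^*)/2$ is therefore at least $(\kappa-5\lambda)/2$, which proves Remark 1.

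The last step is a dyadic form of Kahan's bound. In a Schur basis, $L=\Delta+U$ with $\Delta$ diagonal and $U$ strictly upper triangular. The matrix $U/2$ is the strictly upper part of $(L-L^*)/2$, and $\|(L-L^*)/2\|\le\lambda$.

Repeated bisection of the indices writes $U/2$ as a sum of at most $\ell=\lceil\log_2(ndr)\rceil$ matrices $U_j$. Each $U_j$ consists of off-diagonal blocks of $(L-L^*)/2$ on disjoint index sets, so $\|U_j+U_j^*\|\le\lambda$. Since
$$(L+L^*)/2=\operatorname{Re}\Delta+\sum_j(U_j+U_j^*),$$
some eigenvalue of $L$ has real part at least $(\kappa-5\lambda)/2-\ell\lambda>0$. Then $I+\alpha L$ has spectral radius greater than one, which implies Lyapunov instability. ∎

## Appendix B: Proof of Theorem 2

We first build a host network that is close to $J$ and has only $D$ unstable modes. We then use a small fraction of its nodes as a feedback controller that moves these eigenvalues to the left in steps of size $\rho\asymp\lambda_0$. Each step multiplies the size of the controller by a constant.

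A *network* has nodes with positions $x_i\in\mathcal M$ and weights $w_{ij}\ge0$. We say that $i$ *listens to* $j$ with weight $w_{ij}$. The network is *balanced* if $\sum_jw_{ij}x_j=s_ix_i$ for scalars $s_i$. Its linearization is then
$$(L\delta)_i=P_i\sum_jw_{ij}\delta_j-s_i\delta_i,\tag{4}$$
and we call $-s_i$ the *rate* of node $i$. Put $\mathbb D=\{z\in\mathbb C:|1+z|<1\}$.

### B.1 Projections and Symmetries

Let $E_1,\dots,E_D$ be the matrix units of $\mathbb E$, and let $\Gamma$ be the group of row and column sign changes. It acts on the $E_k$ by distinct characters $\chi_k$, and $\chi_k(-I)=-1$.

Let $\mathcal G$ be the compact group of invertible linear maps of $\mathbb E$ that preserve $\mathcal M$. Its Lie algebra $\mathfrak g$ consists of the linear maps $B$ with $Bx\in T_x\mathcal M$ for all $x\in\mathcal M$. The group preserves some inner product, and it contains $\Gamma$ and the row and column permutations. That inner product must therefore be a multiple of the Frobenius one. Hence $P_{gx}=gP_xg^{-1}$, and $\mathcal G$ maps equilibria to equilibria.

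**Lemma 1.** *There are an integer $p\ge1$ and a finite $\Gamma$-invariant set $V\subset\mathcal M$ spanning $\mathbb E$ with the following properties.*

*(a) For every $\ell\ge p$, each linear map of $\mathbb E$ is a nonnegative combination of products of $\ell$ projections $P_v$, $v\in V$.*

*(b) If $Bv\in T_v\mathcal M$ for all $v\in V$, then $B\in\mathfrak g$.*

*(c) For each $k$, the set $V$ contains a $\Gamma$-orbit $V_k$ on which $P_vE_k=0$.*

*Proof.* Let $\mathcal C$ be the closed convex cone generated by products of tangent projections. It is closed under multiplication. For a unit vector $e\in\mathbb R^d$, put $Q_eY=ee^TY$.

The normal spaces at points $x$ with $e^Tx=0$ span $\ker Q_e$. Choose finitely many that do so. The product of their tangent projections fixes the range of $Q_e$ and is a strict contraction of $\ker Q_e$. Its powers converge to $Q_e$, so $Q_e\in\mathcal C$.

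For coplanar $e,e',e''$ at angles of $120^\circ$, we have $Q_eQ_{e'}Q_{e''}Q_e=-Q_e/8$. Summing over an orthonormal basis gives $-I\in\mathcal C$. So $\mathcal C$ is an algebra, and it contains all left multiplications.

Given unit vectors $e$ and $\omega\in\mathbb R^r$, choose $x$ with $x\omega=e$. Then
$$Q_eP_xQ_eY=\tfrac12ee^TY(I-\omega\omega^T).$$
Thus $\mathcal C$ contains all right multiplications too, and so it contains every linear map.

A dense convex cone in finite dimension is the whole space, so taking the closure was unnecessary. Represent a basis of the linear maps, and its negative, using finitely many positions. Padding products by $P_v^2=P_v$ proves (a).

The linear conditions defining $\mathfrak g$ follow from finitely many of them, which gives (b). For (c), the matrix unit with entry $(a,b)$ is normal at any $x$ whose $b$-th column is the $a$-th coordinate vector. Finally, enlarge $V$ to be spanning and $\Gamma$-invariant. ∎

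A network is *$\Gamma$-invariant* if $\Gamma$ permutes its nodes, preserves its weights, and satisfies $x_{\gamma i}=\gamma x_i$. The action $(\gamma\delta)_{\gamma i}=\gamma\delta_i$ then commutes with $L$. It splits the tangent space into *sectors*, one for each character of $\Gamma$. We call those of $\chi_1,\dots,\chi_D$ the *mean sectors*.

### B.2 A Stable Building Block

**Lemma 2.** *There is a $\Gamma$-invariant balanced network $\mathcal A$ with positions in $V$, all $s_i=1$, and a $\Gamma$-invariant set of base nodes, one at each $v\in V$. Its linearization $L_{\mathcal A}$ has spectrum in $\overline{\mathbb D}$. The eigenvalue $0$ has algebraic multiplicity $\dim\mathfrak g$ and does not occur in the mean sectors.*

*Proof.* Consider networks arranged in levels, with positions in $V$. Level $0$ has one node at each $v\in V$. Every other node listens only to the preceding level and satisfies $\sum_jw_{ij}x_j=x_i$. An input $h\in H_V=\bigoplus_vT_v\mathcal M$ propagates by $\delta_i=P_i\sum_jw_{ij}\delta_j$.

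A *signal* is a pair $(\sum_ic_ix_i,\ h\mapsto\sum_ic_i\delta_i)$, where $c\ge0$ is supported on the last level. Levels can be copied and networks placed side by side, so signals form a convex cone. This cone contains $(v,\pi_v)$, where $\pi_vh=h_v$. If it contains $(v,\Lambda)$ with $v\in V$, then appending a node at $v$ shows that it contains $(v,P_v\Lambda)$.

Let $\mathcal N$ be the closure of $\{\Lambda:(0,\Lambda)\text{ is a signal}\}$. If $(0,\Lambda)$ is a signal, then so is
$$(v,\pi_v+tP_v\Lambda)+(-v,\pi_{-v})\qquad(t>0).$$
Dividing by $t$ and letting $t\to\infty$ gives $P_v\mathcal N\subset\mathcal N$. By Lemma 1(a), $\mathcal N$ is closed under left multiplication by all linear maps. It therefore consists of all maps $H_V\to\mathbb E$ that vanish on its common kernel.

Let $h$ lie in this kernel. Every $X\in\mathbb E$ is the first entry of a signal $(X,\Lambda)$. Adding a signal with first entry $-X$ shows that $\Lambda h$ depends only on $X$. The resulting map $B:X\mapsto\Lambda h$ is additive and positively homogeneous, hence linear, and $Bv=h_v$. By Lemma 1(b), $h$ lies in
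$$U=\{(Bv)_{v\in V}:B\in\mathfrak g\}.$$

Let $\Pi$ be the orthogonal projection onto $U$. Then $\pi_v(\Pi-I)\in\mathcal N$, so there are signals $(v,\Lambda_v)$ with $\Lambda_v$ arbitrarily close to $\pi_v\Pi$. Append a final level with one node at each $v$. We obtain an input-output map $\Phi:H_V\to H_V$ with $\|\Phi-\Pi\|\le1/2$. It is the identity on $U$, because the input $(Bv)_v$ propagates as $\delta_i=Bx_i$.

Take all $\Gamma$-images of this network, sharing the first and last levels, and divide the last weights by $|\Gamma|$. This averages $\Phi$ over $\Gamma$ and preserves both properties. Finally, identify the last level with the first. Its nodes are the base nodes.

If the depth is $t$, then $I+L_{\mathcal A}$ is block cyclic, and its characteristic polynomial is $\det(\zeta^t-\Phi)$ times a power of $\zeta$. The map $\Phi$ is the identity on $U$ and has norm at most $1/2$ on $H_V/U$. This gives the claimed spectrum and multiplicity. The null vectors $(Bx_i)_i$ are fixed by $-I\in\Gamma$, so they have no component in a mean sector. ∎

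### B.3 The Host Network

We describe $W$ through *groups*. Group $u$ has $n_u$ nodes at position $x_u$. Given *fluxes* $f_{uv}\ge0$, put $W_{ij}=f_{uv}/(n_un_v)$ for $i\in u$ and $j\in v$. Then $W$ is doubly stochastic exactly when row $u$ and column $u$ of $f$ both sum to $n_u$, for every $u$.

The groups form a network with weights $f_{uv}/n_u$. If it is balanced, then (2) is the direct sum of its linearization and of the scalars $-s_u$, which act on vectors that sum to zero within group $u$. Moreover,
$$\lambda=\Big\|\Big(\frac{f_{uv}}{\sqrt{n_un_v}}-\frac{\sqrt{n_un_v}}{n}\Big)_{u,v}\Big\|_2.\tag{5}$$

Put $a_k^0=|V|^{-1}\sum_v\|P_vE_k\|^2$. Parts (a) and (c) of Lemma 1 give $0<a_k^0<1$. Fix $\varepsilon>0$ such that all $a_k^0<1-5\varepsilon$. Let $\rho$ be sufficiently small with $1/\rho$ an integer, let $\tau=\rho^4$, and let $N$ be a positive integer.

The host has layers $0,\dots,3D+1$. Layer $0$ has one group for each $v\in V$, and every other layer has one group for each node of $\mathcal A$. Groups in layer $j$ have size $n_j=N\tau^{j-3D-2}$. In addition, each $v\in V$ carries $2N$ *idle nodes*, which are groups of size one. We distinguish three kinds of groups.

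- The *anchors* $A_v$ are the base groups of layer $3D+1$.
- The *sinks* are the base groups of layer $2D+1$.
- For $1\le j\le3D$, the *gate* of layer $j$ consists of its base groups at $V_k$, where $k\equiv j\pmod D$. The gate of layer $0$ is the whole layer.

Add the following fluxes.

1. Within each layer $j\ge1$, use $\rho$ times the weights of $\mathcal A$.
2. Each group at position $v$ in layers $0,\dots,3D$ listens to $A_v$ with flux $N$.
3. Each group in layers $0,\dots,D$ listens to every anchor with flux $N$. Every sink listens to it with flux $N$.
4. An idle node at $v$ listens to every anchor with flux $\varepsilon/|V|$. It listens additionally to $A_v$ with flux $1/2$ and to $A_{-v}$ with flux $1/2-\varepsilon$. Every sink listens to it with flux $1/|V|$.
5. For $j=3D+1,\dots,1$ in turn, complete the row of each group in layer $j$ by having it listen equally to the gate groups of layer $j-1$. Complete its column by having those gate groups listen to it equally.
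6. Complete layer $0$ by equal fluxes between all pairs of its groups.

When step 5 reaches layer $j$, each of its rows and columns has used only $O(\rho n_j)$, so the step is feasible. Before step 6, the rows of layer $0$ have a common sum $O(\tau n_0)$, and so do its columns. These two sums agree because all other rows and columns are complete. Thus $W$ is doubly stochastic.

The construction is $\Gamma$-invariant, and every $\Gamma$-invariant weighted sum of positions is zero. Hence the host is balanced and has mean zero. Idle nodes have $s_u=\varepsilon$, and groups in layer $j$ have
$$s_u=\rho\,\mathbf 1_{j\ge1}+(N/n_j)\mathbf 1_{j\le3D}\in(0,1).$$

In (5), step 6 cancels the second term up to $O(\sqrt\tau)$. Step 1 contributes $O(\rho)$, and steps 2, 3 and 5 contribute $O(\sqrt\tau)$. Step 4 gives $O(N)$ entries of size at most $\sqrt{\tau/N}$. Therefore $\lambda=O(\rho)$.

Split the tangent space of the group network into four parts:

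- $H^A$ consists of layer $3D+1$ and, for each $k$, sector $\chi_k$ of the layers $j>2D+k$.
- $H^P$ consists of layers $0,\dots,D$ and, for each $k$, sector $\chi_k$ of the layers $j\le D+k$.
- $H^S$ is the rest of the layers. It contains all of layer $2D+1$.
- $H^I$ belongs to the idle nodes.

**Lemma 3.** *The linearization is block lower triangular in the order $H^A,H^P,H^I,H^S$.*

*(a) On $H^A$ and $H^S$, all eigenvalues lie in $\mathbb D$, except for $0$ with total multiplicity $\dim\mathfrak g$.*

*(b) The block on $H^P$ does not depend on $N$. It has eigenvalues $a_1,\dots,a_D\in(0,1-4\varepsilon)$, and its other eigenvalues lie in $\mathbb D$. The $a_k$ have dual left and right eigenvectors that are supported on layers $0,\dots,D$ and have entries of size at most $\rho^{-C}$.*

*Proof.* Every link of steps 5 and 6 acts through a $\Gamma$-invariant weighted sum of tangent vectors. Such a sum vanishes outside the mean sectors and is a multiple of $E_k$ in sector $\chi_k$. At a gate in $V_k$, all tangent vectors are orthogonal to $E_k$, and $P_vE_k=0$. In sector $\chi_k$, the links between layers $j$ and $j+1$ therefore vanish in both directions for $j=k,\ D+k,\ 2D+k$. The links of steps 2–4 only come from anchors or go to sinks. This proves triangularity.

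Outside the mean sectors, the diagonal blocks are restrictions of $\rho L_{\mathcal A}$ for the last layer, of $\rho L_{\mathcal A}-N/n_j$ for $1\le j\le3D$, and of $-N/n_0$ for layer $0$. By Lemma 2, their eigenvalues lie in $\mathbb D$, apart from the zeros of the last layer.

Now consider sector $\chi_k$. Within $H^P$, the mean-zero vectors of layer $0$ split off with eigenvalue $-N/n_0$. What remains of that layer is the line spanned by $(P_vE_k)_v$, with diagonal entry $a_k^0+O(\tau)$.

Scale layer $j$ by $\sqrt{n_j/n_0}$. Links between different layers then have norm $O(\sqrt\tau)=O(\rho^2)$. Each remaining block is within $O(\rho^2)$ of a direct sum of boundedly many copies of $\rho L_{\mathcal A}|_{\chi_k}$, together with the scalar $a_k^0$ in the case of $H^P$.

The fixed matrix $L_{\mathcal A}|_{\chi_k}$ has spectrum in the open left half-plane. Thus one eigenvalue is $a_k=a_k^0+O(\rho^2)$, which is simple in its sector and hence real. All the others have the form $\rho(z+o(1))$, with $z$ in that fixed spectrum, and lie in $\mathbb D$ for small $\rho$.

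The eigenvalue $a_k$ is separated from the others in its sector, so it has bounded dual eigenvectors in the scaled coordinates. They vanish beyond the cut between layers $k$ and $k+1$. Undoing the scaling costs a factor of at most $\rho^{-C}$. Finally, all sizes of and fluxes between groups in the layers are proportional to $N$, so their weights do not depend on $N$. ∎

### B.4 Moving an Eigenvalue with Small Couplings

In this subsection signs are unrestricted. Put $\zeta=z+1$, $q=3p+1$, and
$$\varphi_0(z)=-\frac{z}{\zeta^q-1},\qquad\varphi_1(z)=\zeta^{-q}.$$
Fix real minimal state-space realizations of these transfer functions, and call them *cells*. Their dimensions are $q-1$ and $q$.

A *chain of length $m$* has one $\varphi_0$-cell with output $y_0$ and $m$ $\varphi_1$-cells with outputs $y_1,\dots,y_m$. If the chain's input is $u$, the cells receive the following inputs.

- Cell $0$ receives $2^{-m}u$.
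- Cell $1$ receives $4(y_0-\sum_{j=1}^m4^{-j}y_j)$.
- Cell $j+1$ receives $4y_j$, for $1\le j<m$.

The chain's output is $2^{-m}y_m$. Its transfer function is
$$\frac{\varphi_0\varphi_1^m}{1+\varphi_1+\dots+\varphi_1^m}=-\frac{z}{\zeta^{q(m+1)}-1}.$$
Let $(A,b,c)$ be its state-space matrices. Since $A$ has dimension $q(m+1)-1$, we have $\det(z-A)=(\zeta^{q(m+1)}-1)/z$. Consequently,
$$Z=\begin{pmatrix}0&c^T\\b&A\end{pmatrix}\quad\text{satisfies}\quad\det(z-Z)=(z+1)^{q(m+1)}.\tag{6}$$
There is $C_0\ge1$, independent of $m$, that bounds the absolute row and column sums of $A$ and satisfies $\|b\|_1,\|c\|_1\le C_02^{-m}$. Fix $m_0$ with $C_02^{-m_0}\le1/2$.

A *tower* over a real number $a$ starts with $M_0=(a)$ and $F_0=(1)$, and continues by
$$F_{t+1}=-\begin{pmatrix}0&F_t\otimes c^T\\F_t\otimes b&I\otimes A\end{pmatrix},\qquad M_{t+1}=\big(M_t\oplus(a-t\rho)I\big)-\rho F_{t+1}.\tag{7}$$
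Each stage thus adds one chain for each existing coordinate. The first stage uses a length $m\ge m_0$, and later stages use length $m_0$.

**Lemma 4.** *The only eigenvalue of $M_t$ is $a-t\rho$. For each coordinate, its absolute row and column sums in $\rho F_1,\rho F_2,\dots$ total $O(\rho)$. For the initial coordinate they total $O(\rho2^{-m})$.*

*Proof.* Suppose that $M_t$ and $F_t$ are simultaneously triangular, with constant diagonals $a-t\rho$ and $1$. Apply this change of basis to the old coordinates and to the index of the chains, and place each old coordinate next to its chain. Then $M_{t+1}$ and $F_{t+1}$ are block triangular, with diagonal blocks $(a-t\rho)I+\rho Z$ and $-Z$. Triangularizing $Z$ and using (6) completes the induction.

All absolute row and column sums of $F_t$ are at most $2C_0$, by induction: in a new row or column they are at most $\frac12(2C_0)+C_0$. In an existing row or column, they are multiplied by at most $1/2$ at each stage. For the initial coordinate they are at most $C_02^{-m}$ in $F_1$. Summing the geometric series proves the lemma. ∎

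### B.5 Realization with Nonnegative Weights

A *module* is a network with positions in $V$ and freely prescribed rates, whose operator is (4). Balance will be restored in B.6. An *input port* takes $u\in\mathbb E$ and adds $b_iP_iu$ to $\dot\delta_i$, with $b_i\ge0$. An *output port* gives $\sum_ic_i\delta_i$, with $c_i\ge0$. Connecting ports and nodes with nonnegative coefficients produces only nonnegative weights.

**Lemma 5.** *For each $\varphi\in\{\varphi_0,\varphi_1\}$ there is a module with negative integer rates, input ports $(k,\sigma)$ and output ports $(l,\sigma')$, where $1\le k,l\le D$ and $\sigma,\sigma'=\pm1$. The transfer function between these ports is*
$$\sigma\sigma'\varphi(z)\,E_l\langle E_k,\cdot\rangle.$$
*The characteristic polynomial of the module is the reduced denominator of $\varphi$ times a polynomial whose roots are negative integers.*

*Proof.* A path with positions $v_1,\dots,v_\ell$ and rates $-j_1,\dots,-j_\ell$ has transfer function $P_{v_\ell}\cdots P_{v_1}/\prod_i(z+j_i)$.

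Call a real rational function *admissible* if its poles are negative integers and it is $O(z^{-p})$ at infinity. Expanding its numerator in partial products of its denominator writes it as a linear combination of functions $1/\prod_{i\le\ell}(z+j_i)$ with $\ell\ge p$. By Lemma 1(a), any admissible function times any linear map of $\mathbb E$ is therefore realized by parallel paths.

It suffices to find admissible $g,h$ with $\varphi=\zeta^{-2p}h/(1-g)$, and to check the characteristic polynomial. For $\varphi_1$, take $g=0$ and $h=\zeta^{-p-1}$. For $\varphi_0$, put
$$\psi(z)=\prod_{j=0}^p(z+j)^{(-1)^j\binom pj},\qquad1-g=\frac{1-\zeta^{-q}}{\psi},\qquad h=-\frac{z\,\zeta^{-p-1}}{\psi}.$$
The $p$-th finite difference annihilates polynomials of degree below $p$, so expanding $\log\psi$ gives $\psi=1+O(z^{-p})$. The simple zero of $\psi$ at $0$ cancels in both $g$ and $h$. Thus both are admissible, and the required identity holds.

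Let $Q=E_1\langle E_1,\cdot\rangle$. Pass input $(k,\sigma)$ through $\sigma\zeta^{-p}E_1\langle E_k,\cdot\rangle$. Sum the results, pass them through $hQ$, and then through a loop with positive feedback $gQ$. Obtain output $(l,\sigma')$ through $\sigma'\zeta^{-p}E_l\langle E_1,\cdot\rangle$. This gives the stated transfer function.

Before the loop is closed, the module is acyclic and its eigenvalues are its rates. Closing the loop multiplies the characteristic polynomial by $\det(I-gQ)=1-g$. The quotient of the result by the denominator of $\varphi$ therefore has zeros only at negative integers. This quotient is a polynomial, because the denominator of a transfer function divides the characteristic polynomial. ∎

The Kalman decomposition splits a linear system into an unreachable quotient, a minimal part, and a reachable but unobservable subspace. Minimal realizations are unique up to similarity, and our transfer matrix is $\varphi$ times a constant matrix of rank one. Each module therefore has fixed linear coordinates $(\delta^{\rm in},\xi,\delta^{\rm out})$ with these properties.

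- The part $\delta^{\rm in}$ evolves autonomously.
- Apart from terms in $\delta^{\rm in}$, the part $\xi$ is the $\varphi$-cell with input $\sum_{k,\sigma}\sigma\langle E_k,u_{k,\sigma}\rangle$. Port $(l,\sigma')$ gives $\sigma'E_l$ times the cell's output, again apart from terms in $\delta^{\rm in}$.
- The part $\delta^{\rm out}$ affects neither $\xi$ nor the ports.

We call the coordinates of $\delta^{\rm in}$ and $\delta^{\rm out}$ *auxiliary*. By Lemma 5, their blocks can be taken triangular with negative integer diagonals. Let $q_0$ bound the absolute values of these diagonal entries and of all rates in the two modules.

**Lemma 6.** *For each $m\ge m_0$, one can attach at most $mC^{1/\rho}$ nodes to the block $H^P$ so that all eigenvalues of the combined operator lie in $\mathbb D$. The new nodes have positions in $V$ and prescribed rates in $[-q_0\rho,1-4\varepsilon]$, and all new weights are nonnegative. Among the new nodes, row and column sums are $O(\rho)$. All other new weights join them to layers $0,\dots,D$ and total at most $\rho^{-C}2^{-m}$.*

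*Proof.* We maintain a basis in which the combined operator is block triangular. Its diagonal blocks are the stable part of $H^P$ and a list of towers. Initially the towers are the $D$ scalars $a_k$, with the eigenvectors of Lemma 3(b).

*Adding a stage.* Suppose that a tower currently has eigenvalue $a\ge0$. For each cell required by its next stage (7), add the corresponding module. Multiply the module's internal weights by $\rho$ and replace each rate $-j$ by $a-j\rho$. Its operator becomes $aI+\rho L_{\rm module}$.

The remaining couplings in (7) are of two kinds.

- A coordinate $\sum_i\langle f_i,\delta_i\rangle$ enters a cell's input with coefficient $\beta$. For each $i,k$, feed $\delta_i$ into port $(k,\operatorname{sign}(\beta\langle f_i,E_k\rangle))$ with weight $|\beta\langle f_i,E_k\rangle|$. This also covers couplings between cells.
- A cell's output drives a coordinate with basis vector $(t_i)_i$, with coefficient $\beta$. For each $i,l$, let $i$ listen to port $(l,\operatorname{sign}(\beta\langle t_i,E_l\rangle))$ with weight $|\beta\langle t_i,E_l\rangle|$. Since $P_it_i=t_i$, this drives exactly that coordinate, apart from terms in the new $\delta^{\rm in}$.

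Place the new $\delta^{\rm in}$ coordinates first in the triangular order, and the new $\delta^{\rm out}$ coordinates last. Adjoin the new $\xi$ coordinates to the tower. The operator remains block triangular, and the tower's block is exactly the next matrix in (7). By Lemma 4, its eigenvalue is $a-\rho$.

Each new auxiliary coordinate is a scalar diagonal block with value in $[a-q_0\rho,a-\rho]$. Add it to the list as a new tower with no stages.

*Termination and size.* In each round, add one stage to every tower whose eigenvalue is nonnegative. Use length $m$ in the first round and $m_0$ in all later rounds. After $t$ rounds, every tower's eigenvalue is negative or at most $1-4\varepsilon-t\rho$. After $1/\rho$ rounds, all these eigenvalues lie in $[-q_0\rho,0)\subset\mathbb D$. The first round creates $O(m)$ coordinates, and each later round multiplies their number by at most a constant. This gives the bounds on size and rates.

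*Weights.* There are only two module types, each of bounded size and with a fixed change of coordinates. Every coordinate of a new node's module belongs to exactly one tower. Lemma 4 and the geometric coefficients in the chains therefore give row and column sums $O(\rho)$. The host is touched only through the initial coordinates of the $D$ original towers. Lemmas 3(b) and 4 bound the total of those weights by $\rho^{-C}2^{-m}$. ∎

### B.6 Assembling the Network

Apply Lemma 6, and let $N$ be the number of new nodes. This is not circular, because the block $H^P$ does not depend on $N$. We have $n_0\le m\,C^{1/\rho}\rho^{-C}$. Choose $m=\lceil C'/\rho\rceil$ with $C'$ sufficiently large. Then the fluxes required between new nodes and host groups total at most
$$n_0\,\rho^{-C}2^{-m}\le\rho,$$
and $n=O(n_0)\le\exp(C/\rho)$.

Assign each new node to an idle node at the same position, and reserve a second idle node there as its partner. We install the rates and weights by two operations. Both preserve all row and column sums.

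*Rates.* To give a node at $v$ the rate $a$, move flux $(a+\varepsilon)/2$ in its row from $A_v$ to $A_{-v}$. Make the opposite move in its partner's row. For small $\rho$ we have $-\varepsilon<a\le1-4\varepsilon$, so the additional fluxes of step 4 suffice. The partner's rate becomes $-(2\varepsilon+a)\in(-1,0)$.

*Weights.* Fix a sink $S$. To let $u$ listen to $v$ with additional flux $f$, make the changes
$$f_{uv}\mathrel{+}=f,\qquad f_{u,A_{x_v}}\mathrel{-}=f,\qquad f_{S,v}\mathrel{-}=f,\qquad f_{S,A_{x_v}}\mathrel{+}=f.$$
Since $v$ and $A_{x_v}$ have the same position, the network stays balanced with the same rates. The total flux required at any node or group is $O(\rho)$. The fluxes of step 3, and the uniform fluxes of step 4, cover these subtractions.

The bound $\lambda=O(\rho)$ survives. The new links $f_{uv}$, and the matching subtractions outside the anchor columns and the sink row, have row and column sums $O(\rho)$. Changes in the anchor columns or the sink row contribute $O(\sqrt\tau)$ to (5), as in step 4. Taking $\rho=1/\lceil C/\lambda_0\rceil$ gives $\lambda\le\lambda_0$ and the stated bound on $n$.

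The linearization remains block triangular in the order $H^A,\ H^P\oplus H^I,\ H^S$, and its outer diagonal blocks are unchanged. The middle block is the operator of Lemma 6, together with the rates of partners and unused idle nodes. The remaining eigenvalues of (2) are the numbers $-s_u\in(-1,0)$ inside the groups of the layers. Thus all eigenvalues of (2) lie in $\mathbb D$, except for $0$ with algebraic multiplicity $\dim\mathfrak g$.

Let $\mathbf x^*$ be the configuration of positions, which still has mean zero. Its orbit $\mathcal O=\mathcal G\mathbf x^*$ is a compact manifold of mean-zero equilibria. It has dimension $\dim\mathfrak g$, because $V$ spans $\mathbb E$.

For $\alpha\in(0,1]$ and $z\in\mathbb D$, we have $|1+\alpha z|<1$. Hence $(I+\alpha L)^k$ converges to a projection onto the tangent space of $\mathcal O$. The convergence is uniform along $\mathcal O$, since the linearizations there are conjugate by isometries. By Taylor's theorem, there are $k$ and a neighborhood of $\mathcal O$ on which
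$$\operatorname{dist}(\Psi_\alpha^k(\mathbf x),\mathcal O)\le\tfrac12\operatorname{dist}(\mathbf x,\mathcal O).\tag{8}$$
Each step moves $\mathbf x$ by at most a constant times its distance to $\mathcal O$. Nearby trajectories therefore converge to a point of $\mathcal O$, and their total movement is at most a constant times their initial distance. This proves Lyapunov stability and Theorem 2. ∎

*Proof of Corollary 2.* Any $k$ consecutive steps of (1) differ from $\Psi_\alpha^k$ by at most $C_1\eta G/K$, where $C_1$ depends on $W,\alpha,R$. By (8), if the initial distance to $\mathcal O$ and $\eta G/K$ are small enough, all iterates stay close enough to $\mathcal O$ that $\|\hat x\|\le\sqrt r/2$. Their consensus error is then at least $2r-2\sqrt r\,\|\hat x\|\ge r$. ∎
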